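\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\trdeg}{trdeg}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}{Definition}

\begin{document}
\title{On the Number of Fourier Magnitudes Needed for Uniqueness in Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a sparse signal from the magnitude of its discrete Fourier transform (DFT) is a basic task in optics. Existing guarantees that cover every collision free real signal with $k$ nonzero entries use on the order of $k^2$ DFT magnitudes. We show that $2k$ magnitudes suffice when the transform length has no prime factor below a bound depending only on $k$. They determine the autocorrelation of every $k$-sparse real signal, and hence every collision free signal with $k\ne6$ nonzero entries. The count is exact: for $k\ge3$ and long signals, no $2k-1$ frequencies suffice. We also prove that $6k$ random frequencies are enough for any prime length of at least $150k^3$, whereas order $k^2$ are needed to determine the autocorrelation when the length is a large power of two.
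\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, sparsity, partial Fourier measurements, roots of unity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{O}{ptical} detectors record intensity. In crystallography and diffraction imaging, the data are therefore samples of the magnitude of a Fourier transform, and prior knowledge must make up for the missing phase. Often the object is known to consist of a small number $k$ of points. The question is then how many samples identify it.

For freely chosen real measurement vectors the answer is known. The bound $4k-1$ of Li and Voroninski \cite{LV} and of Ohlsson and Eldar \cite{OE} was lowered to the optimal $2k$ by Wang and Xu \cite{WX} and by Ak\c{c}akaya and Tarokh \cite{AT}. The last two papers also show that $4k-2$ generic complex vectors suffice for complex signals.

For DFT measurements the known counts are much larger. The full Fourier magnitude determines every collision free signal with $k\neq6$ \cite{RCLV}, and almost every signal with aperiodic support \cite{JOH}. Ohlsson and Eldar \cite{OE} treated the autocorrelation as a $(k^2-k+1)$-sparse vector and arrived at $2(k^2-k+1)$ magnitudes. By symmetry $k^2-k+1$ suffice, which is the figure recorded in the survey \cite{JEH}. The constructive methods of \cite{CEG,BP} also pass through a sparse autocorrelation and use order $k^2$ samples.

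Linear counts are available in two related settings. If the frequencies may be arbitrary real numbers, the finite witness theorem of Amir \textit{et al.} \cite{Amir} implies that almost every choice of $2k+1$ frequencies determines the autocorrelation. This gives no information on the DFT grid, which has measure zero. Emmrich and Kunis \cite{EK} treat phaseless evaluations of sparse polynomials through the complement property, which requires the evaluations to be real.

This paper determines the exact count on the DFT grid. For each $k$ we show that one list of $2k$ integer frequencies works for every signal length and every zero-padded transform length coprime to a constant $q_k$. Such a length is reached by appending fewer than $q_k$ further zeros. Neither the support nor the values of the signal are assumed generic. We then show that $2k-1$ frequencies, on or off the grid, fail even for collision free signals. For the transform of length $2M$ used in \cite{OE}, where $M$ is the signal length, we obtain $4k$ when $M$ is a large prime.

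Our proof does not give the size of $q_k$, so we add a linear bound with explicit constants for moderate lengths. Finally, we show that a linear bound for all sparse signals requires some arithmetic condition on the length.

\section{The Fourier Phase Retrieval Problem}
Index $\x\in\R^M$ by $0,\dots,M-1$, extend it by zero, and call it $k$-sparse if $\|\x\|_0\le k$. Throughout, the transform length satisfies $L\ge2M-1$, and
\[
\hat\x(\omega)=\sum_s\x(s)e^{-2\pi is\omega/L},\qquad \omega\in\Z_L=\Z/L\Z .
\]
We observe $|\hat\x(\omega)|$ for $\omega$ in a set $\Omega\subseteq\Z_L$. Observing all frequencies is equivalent to knowing the autocorrelation $A_\x(l)=\sum_s\x(s)\x(s+l)$. The most one can ask of $\Omega$ is therefore the following.

\begin{df}[$k$-determining set]
The set $\Omega$ is $k$-determining if any two $k$-sparse $\x,\y\in\R^M$ with $|\hat\x|=|\hat\y|$ on $\Omega$ satisfy $A_\x=A_\y$.
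\end{df}

\subsection{Full Measurements and a Collision Free Signal}
A sign change, a shift and a reversal all preserve $A_\x$. Uniqueness is always meant up to these operations.

\begin{df}[Collision free signal \cite{RCLV}]
A set of integers is collision free if the differences of its ordered pairs of distinct elements are all different. A signal is collision free if its support is.
\end{df}

\begin{thm}[Thm.~2 of \cite{RCLV}, based on \cite{BG}]\label{thm:cf}
Two collision free real signals with $k\ne6$ nonzero entries and the same autocorrelation agree up to sign, shift and reversal.
\end{thm}

\subsection{Partial Measurements and Roots of Unity}
For $k$-sparse $\x$ and $\y$, the even sequence $A_\x-A_\y$ has at most $2k(k-1)+1$ nonzero entries. A Vandermonde argument then shows that $\{0,\dots,k^2-k\}$ is $k$-determining for every $L$.

The theorem in \cite{OE} is stated for $L=2M$ and arbitrary frequencies, but the uncertainty principle behind it needs a prime transform length. Some restriction is necessary: for even $M$, moving an entry by $M/2$ changes no sample at a frequency divisible by $4$.

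We will use two facts about roots of unity.

\begin{thm}[Chebotar\"ev, Tao \cite{Tao}]\label{thm:tao}
If $m$ is prime, the DFT of a complex function on $\Z_m$ with exactly $p\ge1$ nonzero values has at most $p-1$ zeros.
\end{thm}

\begin{thm}[Mann \cite{Mann}]\label{thm:mann}
Let $c_1\zeta_1+\dots+c_p\zeta_p=0$ with rational $c_l$ and roots of unity $\zeta_l$. If no nonempty proper subsum vanishes, then the order of each ratio $\zeta_l/\zeta_{l'}$ divides $p!$.
\end{thm}

\section{Uniqueness in Sparse Fourier Phase Retrieval}
For a factorization $L=dm$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_N)\in\Z^N$, put
\[
\Omega_d(\boldsymbol\omega)=\{rm+d\omega_n:\ 0\le r\le \lfloor d/2\rfloor,\ 1\le n\le N\}.
\]
The main case is $d=1$, where this set is $\{\omega_1,\dots,\omega_N\}$. The case $d=2$, $m=M$ is the grid of \cite{OE} and uses at most $2N$ frequencies.

\subsection{Generic Frequencies and a Sparse Real Signal}

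\begin{thm}[Uniqueness from $2k$ magnitudes]\label{thm:main}
For all $k,d\ge1$ there is a nonzero polynomial $Q\in\Z[w_1,\dots,w_{2k}]$ with the following property. For every $M$, every $L=dm\ge2M-1$ and every $\boldsymbol\omega\in\Z^{2k}$ with $\gcd(Q(\boldsymbol\omega),m)=1$, the set $\Omega_d(\boldsymbol\omega)$ is $k$-determining.
\end{thm}

If $m$ is a large prime, the condition excludes at most a fraction $\deg Q/m$ of all $\boldsymbol\omega\in\Z_m^{2k}$. So almost all sets of $2k$ frequencies work for a large prime $L$, and $4k$ frequencies suffice for $L=2M$ with $M$ a large prime.

\begin{cor}\label{cor:main}
For each $k$ there are integers $q_k\ge1$ and $\omega_1,\dots,\omega_{2k}$ such that $\{\omega_1,\dots,\omega_{2k}\}$ is $k$-determining for every $M$ and every $L\ge2M-1$ coprime to $q_k$. If $\x$ is collision free and $\|\x\|_0=k\ne6$, then $\x$ is the unique $k$-sparse real signal with these $2k$ magnitudes.
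\end{cor}

The proofs need some notation and three lemmas. Fix four families $(\alpha_l)$, $(\alpha'_l)$, $(\beta_l)$, $(\beta'_l)$, each consisting of $k$ linearly independent linear forms in $\kappa$ variables with algebraic coefficients. For real signals we will take $\kappa=k$. Given an abelian group $F$ and a field $K\supseteq\C$, let $K[F]$ be the ring of finite sums $h=\sum_\gamma h_\gamma X^\gamma$ with exponents in $F$. Call $h$ an \emph{intensity difference} if $h=ff'-gg'$, where
\begin{equation}\label{eq:fg}
\begin{aligned}
f&=\sum_{l=1}^k\alpha_l(a)X^{s_l},& f'&=\sum_{l=1}^k\alpha'_l(a)X^{-s_l},\\
g&=\sum_{l=1}^k\beta_l(b)X^{t_l},& g'&=\sum_{l=1}^k\beta'_l(b)X^{-t_l}
\end{aligned}
\end{equation}
for some $a,b\in K^\kappa$ and $s_l,t_l\in F$. The exponents need not be distinct.

The first two lemmas concern a limit of the groups $\Z_m$ in which the frequencies are indeterminates. We assume that
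\begin{itemize}
\item[(G1)] $F$ is a vector space over the field of rational functions $\Q(w_1,\dots,w_N)$;
\item[(G2)] $K$ is algebraically closed, and $\psi:F\to K^\times$ is a homomorphism such that the family $(\psi(\gamma))_{\gamma\in F}$ is linearly independent over $\Q$.
\end{itemize}
Put $h(w_n)=\sum_\gamma h_\gamma\psi(w_n\gamma)$. From now on, subspaces of $F$ are finite dimensional $\Q$-subspaces.

For a subspace $V$, let $E_V=\Q(\psi(V))$. By (G2), this field has transcendence degree $\dim V$ over $\Q$. Let $C_V$ be the field generated over $E_V$ by the coefficients of $h$, and set $\tau(V)=\trdeg(C_V/E_V)$. Thus $\tau(V)$ counts the parameters of $h$ that remain free once $\psi(V)$ is known, and it is nonincreasing in $V$. For $V'\subseteq V$, computing $\trdeg(C_V/E_{V'})$ in two ways gives
\begin{equation}\label{eq:drop}
\tau(V')-\tau(V)=\dim(V/V')-\trdeg(C_V/C_{V'}).
\end{equation}

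One might expect each zero $h(w_n)=0$ to use up one parameter. This fails because the exponents may depend on the frequencies: for any $\gamma\neq0$, the product $\prod_n(X^{\gamma/w_n}-\psi(\gamma))$ has one parameter and $N$ zeros. The next notion measures this effect.

\begin{df}[Splitting]
Let $\Gamma$ be a subspace containing the exponents of $h$. We say that $h$ splits at $w_n$ along a subspace $\Lambda\subseteq\Gamma$ if
\[
\sum_{\gamma\in\gamma_0+\Lambda}h_\gamma\psi(w_n\gamma)=0\quad\text{for every }\gamma_0\in\Gamma .
\]
\end{df}

\begin{lem}\label{lem:count}
Assume (G1) and (G2). Let $0\ne h\in K[\Gamma]$ vanish at $w_1,\dots,w_N$. Let $j$ be the largest codimension in $\Gamma$ of a subspace along which $h$ splits at some $w_n$. Then
\[
N\le1+j+\tau(w_1\Gamma).
\]
\end{lem}

\begin{proof}
Choose reals $0<\lambda_1<\dots<\lambda_N$ that are linearly independent over $\Q$. Giving $w_n$ the weight $\lambda_n$ defines a degree on polynomials, and on rational functions by subtraction, with $\deg0=-\infty$. Fix a basis of $F$ over $\Q(w_1,\dots,w_N)$, and let $\deg\gamma$ be the largest degree of a coordinate of $\gamma$. Then
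\[
\deg(w_n\gamma)=\lambda_n+\deg\gamma,
\]
and the degree of a sum is at most the larger of the two degrees. Hence the elements of a subspace $V$ of degree at most $\mu$, or less than $\mu$, form subspaces $V_{\le\mu}$ and $V_{<\mu}$. In particular, the nonzero elements of $\Gamma$ have finitely many degrees, which we call levels.

At each $w_n$, $h$ splits along $\Gamma$ but not along $\{0\}$. So there is a level $\mu_n$ such that $h$ splits at $w_n$ along $\Gamma_{\le\mu_n}$ but not along $\Gamma_{<\mu_n}$. Let $\mathcal H$ consist of the $j+1$ highest levels, or of all levels if there are fewer. Since $\Gamma_{\le\mu_n}$ has codimension at most $j$, we have $\mu_n\in\mathcal H$.

Put $\nu_n=\lambda_n+\mu_n$. Let $\mathcal N$ be the set of those values $\nu_n$ that are not the degree of an element of $w_1\Gamma$. If $\nu_n\notin\mathcal N$, write $\nu_n=\lambda_1+\deg\gamma$ with $\gamma\in\Gamma$. Then $\deg\gamma\ge\mu_n$ because $\lambda_1\le\lambda_n$, and so $\deg\gamma\in\mathcal H$. Fix $\mu\in\mathcal H$. Every $\lambda_n=\nu_n-\mu_n$ now lies in the $\Q$-span of
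\[
\{\lambda_1\}\cup(\mathcal H-\mu)\cup(\mathcal N-\mu).
\]
The set $\mathcal H-\mu$ has at most $j$ nonzero elements, so
\begin{equation}\label{eq:levels}
N\le1+j+|\mathcal N| .
\end{equation}

It remains to show that $|\mathcal N|\le\tau(w_1\Gamma)$. Let $W=\sum_nw_n\Gamma$, and for $\nu\in\mathcal N$ put
\[
V'_\nu=w_1\Gamma+W_{<\nu},\qquad V_\nu=w_1\Gamma+W_{\le\nu}.
\]
These spaces contain $w_1\Gamma$, and $V_\nu\subseteq V'_{\tilde\nu}$ for $\nu<\tilde\nu$. Since $\tau\geq0$, it suffices to prove that $\tau(V_\nu)<\tau(V'_\nu)$.

Take $n$ with $\nu_n=\nu$. Choose a coset of $\Gamma_{<\mu_n}$ on which the sum of $h_\gamma\psi(w_n\gamma)$ is nonzero. The sum over the coset of $\Gamma_{\le\mu_n}$ containing it is zero. Inside this larger coset, let $\gamma_1,\gamma_2,\dots$ represent the cosets of $\Gamma_{<\mu_n}$ that contain exponents of $h$. With $u_c=w_n(\gamma_c-\gamma_1)\in V_\nu$, we obtain
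\begin{equation}\label{eq:rel}
\sum_cB_c\,\psi(u_c)=0,
\end{equation}
where
\[
B_c=\sum_{\gamma\in\gamma_c+\Gamma_{<\mu_n}}h_\gamma\psi\big(w_n(\gamma-\gamma_c)\big)\in C_{V'_\nu}
\]
and not all $B_c$ vanish.

For $c\ne c'$, the difference $u_c-u_{c'}$ has degree exactly $\nu$. No element of $V'_\nu$ has this degree, since otherwise an element of $w_1\Gamma$ would. Hence the $u_c$ are distinct modulo $V'_\nu$. Choose $v_1,\dots,v_p\in V_\nu$ giving a basis of $V_\nu/V'_\nu$ in which all $u_c$ have integer coordinates. Then \eqref{eq:rel} is a nonzero Laurent polynomial relation among $\psi(v_1),\dots,\psi(v_p)$ over $C_{V'_\nu}$. The field $C_{V_\nu}$ is algebraic over the field that these $p$ elements generate over $C_{V'_\nu}$. So $\trdeg(C_{V_\nu}/C_{V'_\nu})<p$, and \eqref{eq:drop} gives $\tau(V_\nu)<\tau(V'_\nu)$.
\end{proof}

Splitting in codimension $j$ thus allows up to $j$ extra zeros. We now show that it costs an intensity difference at least $j$ extra parameters, so nothing is gained.

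\begin{lem}\label{lem:generic}
Assume (G1) and (G2). If a nonzero intensity difference vanishes at $w_1,\dots,w_N$, then $N\le2\kappa-1$.
\end{lem}

\begin{proof}
Translating all $s_l$, or all $t_l$, does not change $h$, so let $s_1=t_1=0$. Let $\Gamma$ be the span of the $s_l$ and $t_l$, and define $j$ as in Lemma~\ref{lem:count}. After renumbering the $w_n$, we may assume that $h$ splits at $w_1$ along a subspace $\Lambda$ of codimension $j$. This says that $h$ is in the kernel of the ring homomorphism
\[
\pi:K[\Gamma]\to K[\Gamma/\Lambda],\qquad X^\gamma\mapsto\psi(w_1\gamma)X^{\gamma+\Lambda}.
\]
Keep the exponents fixed and let the coefficients in \eqref{eq:fg} vary. We claim that the cone
\[
Z=\{(a,b)\in K^{2\kappa}:\ \pi(f)\pi(f')=\pi(g)\pi(g')\}
\]
has codimension at least $j+1$.

Let $S$ and $T$ be the images of $\{s_l\}$ and $\{t_l\}$ in $\Gamma/\Lambda$. Both contain $0$, and together they span $\Gamma/\Lambda$. They generate a lattice, whose group ring is a Laurent polynomial ring and hence a unique factorization domain. By the independence of the forms, $\pi(f)$, $\pi(f')$, $\pi(g)$ and $\pi(g')$ are surjective linear functions of $a$ or $b$, with values in the polynomials supported on $S$, $-S$, $T$ and $-T$, respectively.

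Where both products vanish, one factor of each vanishes. This part of $Z$ has codimension $|S|+|T|\ge j+2$.

Partition the rest of $Z$ according to the support $T'\ne\emptyset$ of $\pi(g)$, and consider a nonempty piece. On it, $b$ lies in a linear space of codimension $|T|-|T'|$. Fix $b$ and put $P=\pi(g)\pi(g')\ne0$. Up to scalars, $P$ has finitely many divisors supported on $S$. So $a$ lies in one of finitely many linear spaces of codimension $|S|-1$. On each of them the equation $\pi(f)\pi(f')=P$ is nontrivial, because it fails at $a=0$. The piece therefore has codimension at least $|S|+|T|-|T'|$.

Newton polytopes add under multiplication. The Newton polytope of $P$ thus lies in the span of $S$ and contains a translate of $T'$. Modulo the span of $S$, the set $T$ consequently has at most $|T|-|T'|+1$ elements, one of which is $0$. This gives
\[
j\le(|S|-1)+(|T|-|T'|),
\]
and the claim follows.

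The cone $Z$ is defined over the algebraic closure of $E_{w_1\Gamma}$ and contains the nonzero point $(a,b)$ that defines $h$. Rescale this point so that one coordinate equals $1$. This only multiplies $h$ by a nonzero constant. The coordinates then have transcendence degree at most $\dim Z-1$ over $E_{w_1\Gamma}$, so $\tau(w_1\Gamma)\le2\kappa-j-2$. Lemma~\ref{lem:count} gives $N\le2\kappa-1$.
\end{proof}

We return to finite groups by compactness. Using Mann's theorem in such a limit is a familiar idea in model theory; see, e.g., \cite{DG}. For $h\in\C[\Z_m]$, write $h(\omega)=\sum_\gamma h_\gamma e^{-2\pi i\omega\gamma/m}$.

\begin{lem}\label{lem:finite}
There is a nonzero $Q\in\Z[w_1,\dots,w_{2\kappa}]$, depending only on the four families of forms, such that if $\gcd(Q(\boldsymbol\omega),m)=1$, then no nonzero intensity difference in $\C[\Z_m]$ vanishes at all of $\omega_1,\dots,\omega_{2\kappa}$.
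\end{lem}

\begin{proof}
Suppose not. Enumerate the nonzero integer polynomials, including the constants, and let $Q_\ell$ be the product of the first $\ell$. Choose a counterexample $(m_\ell,\boldsymbol\omega^{(\ell)},h_\ell)$ for each $Q_\ell$. Fix a nonprincipal ultrafilter. Let $F$ be the ultraproduct of the rings $\Z_{m_\ell}$, and let $K$ be the ultrapower of $\C$, which is algebraically closed.

Let $w_n\in F$ be the class of $(\omega^{(\ell)}_n)_\ell$. Any nonzero integer polynomial divides $Q_\ell$ for all large $\ell$, so its value at $(w_1,\dots,w_{2\kappa})$ is a unit of $F$. This gives (G1) with $N=2\kappa$.

The characters $\gamma\mapsto e^{-2\pi i\gamma/m_\ell}$ induce a homomorphism $\psi:F\to K^\times$. Suppose that its values at $p$ distinct points satisfy a linear relation with nonzero rational coefficients. For infinitely many $\ell$, the same relation holds among $p$ distinct $m_\ell$th roots of unity. Apply Theorem~\ref{thm:mann} to a minimal vanishing subsum. Two of the roots then have a ratio whose order divides both $p!$ and $m_\ell$. These numbers are coprime for large $\ell$, so the two roots coincide, a contradiction. This gives (G2).

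The coefficients and exponents in \eqref{eq:fg} for the $h_\ell$ define an intensity difference $h\in K[F]$. The statements $h\ne0$ and $h(w_n)=0$ are first order conditions on these finitely many elements, so they pass to the ultraproduct by \L{}o\'s's theorem. This contradicts Lemma~\ref{lem:generic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=k$ and
\[
\alpha_l=\chi_la_l,\quad \alpha'_l=\bar\chi_la_l,\quad \beta_l=\xi_lb_l,\quad \beta'_l=\bar\xi_lb_l,
\]
where the $\chi_l$ and $\xi_l$ are $d$th roots of unity. There are finitely many such choices. Let $Q$ be $d$ times the product of their polynomials from Lemma~\ref{lem:finite}. The hypothesis then implies $\gcd(d,m)=1$.

Let $\x$ and $\y$ have the values $a_l$ and $b_l$, possibly zero, at the positions $s_l$ and $t_l$. For a given $r$, choose $\chi_l=e^{-2\pi irs_l/d}$ and $\xi_l=e^{-2\pi irt_l/d}$. The resulting intensity difference $h_r\in\C[\Z_m]$ satisfies
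\begin{equation}\label{eq:hr}
h_r(\omega)=|\hat\x(rm+d\omega)|^2-|\hat\y(rm+d\omega)|^2 .
\end{equation}
If the magnitudes agree on $\Omega_d(\boldsymbol\omega)$, then Lemma~\ref{lem:finite} gives $h_r=0$ for $0\le r\le\lfloor d/2\rfloor$. Every element of $\Z_L$ equals $\pm(rm+d\omega)$ for such an $r$ and some $\omega$, and real signals have even Fourier magnitudes. Thus $|\hat\x|=|\hat\y|$ everywhere, and $A_\x=A_\y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $d=1$, any integer point $\boldsymbol\omega$ with $Q(\boldsymbol\omega)\ne0$, and $q_k=|Q(\boldsymbol\omega)|$. For the second statement, a $k$-sparse $\y$ with the same measurements has $A_\y=A_\x$. This sequence has $k^2-k+1$ nonzero entries, so $\y$ is collision free with $k$ nonzero entries. Theorem~\ref{thm:cf} applies.
\end{proof}

Lemma~\ref{lem:finite} covers complex signals as well. Remove the global phase by making the first value real, and take the remaining $\kappa=2k-1$ real and imaginary parts as variables. Let $\alpha_l=\beta_l$ be the form giving the $l$th value, and $\alpha_l'=\beta_l'$ the form giving its conjugate. It follows that $4k-2$ DFT magnitudes determine the autocorrelation of every $k$-sparse complex signal when $L$ has no small prime factor. This is the count obtained in \cite{WX,AT} for generic measurement vectors.

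\subsection{Arbitrary Frequencies and a Collision Free Signal}
The lower bound of \cite{WX,AT} for real measurement vectors does not apply to Fourier vectors. Counting parameters is not enough either, since real quadratic equations need not have real solutions. We therefore construct the solutions.

\begin{thm}[Necessity of $2k$ magnitudes]\label{thm:lower}
For each $k\ge3$ there is an $M_k$ with the following property. For any $M\ge M_k$ and any real $\theta_1,\dots,\theta_{2k-1}$, there are collision free $\x,\y\in\R^M$ with $\|\x\|_0=\|\y\|_0=k$ and $A_\x\ne A_\y$ such that
\[
\Big|\sum_s\x(s)e^{is\theta_l}\Big|=\Big|\sum_s\y(s)e^{is\theta_l}\Big|,\qquad 1\le l\le2k-1 .
\]
\end{thm}

For $k\geq3$ and $M\geq M_k$, the count $2k$ in Corollary~\ref{cor:main} is thus optimal.

\begin{proof}
For finite sets $S,T$ of nonnegative integers and $(a,b)\in\R^S\times\R^T$, write
\[
H=\Big|\sum_{s\in S}a_se^{is\theta}\Big|^2-\Big|\sum_{t\in T}b_te^{it\theta}\Big|^2=\sum_lH_l(a,b)\,u^l,
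\]
where $u=1-\cos\theta$. Put $n=|S|+|T|-1$. Call $(S,T,a,b)$ \emph{good} if
\begin{itemize}
\item $S$ and $T$ are collision free;
\item all $a_s$, all $b_t$, $\sum a_s$ and $\sum b_t$ are nonzero;
\item $H_0=\dots=H_{n-1}=0$ and $H_n\ne0$;
\item the Jacobian of $(H_0,\dots,H_{n-1})$ at $(a,b)$ has rank $n$.
\end{itemize}

The identity
\[
|5-30e^{i\theta}-2e^{3i\theta}|^2-27^2=80u^3
\]
gives a good tuple with $S=\{0,1,3\}$, $T=\{0\}$ and $n=3$. To check the rank, note that $(H_0,\dots,H_3)$ is an invertible linear function of $(\sum a_s^2-b_0^2,\,a_0a_1,\,a_1a_3,\,a_0a_3)$. The latter map has an invertible Jacobian when all four variables are nonzero.

Next we enlarge a good tuple by one point. Add to $S$ a large integer $p$ with coefficient $\eta p^{-2n}$. The set stays collision free when $p>2\max S$, and $H$ becomes
\[
\tilde H=H+2\eta p^{-2n}\sum_{s\in S}a_s\cos((p-s)\theta)+\eta^2p^{-4n}.
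\]
The coefficient of $u^l$ in $\cos p\theta$ is a polynomial in $p$ with leading term $c_lp^{2l}$, where $c_l=(-2)^l/(2l)!$. As $p\to\infty$, the polynomial map $(a,b,\eta)\mapsto(\tilde H_0,\dots,\tilde H_n)$ therefore converges coefficientwise to
\[
\Big(H_0,\dots,H_{n-1},\ H_n+2c_n\eta\sum a_s\Big).
\]
This limit vanishes at the given $(a,b)$ and $\eta=-H_n/(2c_n\sum a_s)\ne0$, and its Jacobian there has rank $n+1$. By the implicit function theorem, the maps for large $p$ have zeros of the same rank converging to this point. At these zeros
\[
\tilde H_{n+1}=2c_{n+1}\eta\Big(\sum a_s\Big)p^2+O(p)\ne0 .
\]
The enlarged tuple is thus good for large $p$. By symmetry we can enlarge $T$ in the same way. We obtain a good tuple with $|S|=|T|=k$ and $n=2k-1$.

For real $u_1,\dots,u_n$, consider the remainder of $H$ on division by $\prod_l(u-u_l)$. Its $n$ coefficients are polynomials in $a$, $b$ and the $u_l$, and they equal $H_0,\dots,H_{n-1}$ when all $u_l=0$. By the implicit function theorem there is a $\delta>0$ such that, whenever all $|u_l|\le\delta$, the remainder vanishes at some $(a,b)$ with nonzero entries and $H_n\ne0$.

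Dirichlet's approximation theorem gives a positive integer $c$, bounded in terms of $\delta$ and $n$, with $u_l=1-\cos(c\theta_l)\le\delta$ for all $l$. Take the corresponding $(a,b)$, and place these values on $cS$ and $cT$ to form $\x$ and $\y$. Their lengths are bounded in terms of $k$, and their magnitudes agree at every $\theta_l$. Their autocorrelations differ because $H\ne0$.
\end{proof}

\subsection{Random Frequencies and a Moderate Length}
At the price of a larger constant, a linear count holds with explicit bounds on the length.

\begin{thm}[An explicit bound]\label{thm:random}
Let $M\ge k\ge2$ and $L=dm\geq 2M-1$, where $m$ is a prime not dividing $d$. Let $N\ge4k-3$, and draw $\omega_1,\dots,\omega_N$ independently and uniformly from $\Z_m$. The probability that $\Omega_d(\boldsymbol\omega)$ is not $k$-determining is at most
\[
(25dk)^{2k}\,(6k^2/m)^{N-4k+3}.
\]
\end{thm}

For a prime $L\ge150k^3$, a random choice of $6k$ frequencies thus fails with probability at most $(25k)^{-3}$. For $L=2M$ with a prime $M\ge300k^3$, $12k$ frequencies suffice. For fixed $d$ and $\varepsilon>0$, the count is $O(k)$ once $m\ge6k^{2+\varepsilon}$.

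\begin{proof}
We combine Theorem~\ref{thm:tao} with B\'ezout's inequality, in the spirit of Heintz and Schnorr \cite{HS}. Put $\rho=2k(k-1)/m$. We may assume that $\rho<1$. Fix $r$ and two supports of size $k$, and let $h_r$ be as in \eqref{eq:hr}, now with complex $(a,b)$ in \eqref{eq:fg}. Each $h_r(\omega)$ is a quadratic form in $(a,b)$. At a point where $h_r\ne0$, Theorem~\ref{thm:tao} shows that at most a fraction $\rho$ of these forms vanish.

We maintain a list of irreducible subvarieties of the projective space $\mathbb P^{2k-1}$, starting with the whole space. Any variety on which $h_r$ is identically zero is discarded. At step $n$, a listed variety $Y$ is kept if the form $h_r(\omega_n)$ vanishes on it. Otherwise it is replaced by the components of its intersection with $\{h_r(\omega_n)=0\}$. The final list covers all points with $h_r\ne0$ at which the $N$ forms vanish.

Give $Y$ the weight $\rho^{-\dim Y}\deg Y\ge1$. Given the earlier frequencies, $Y$ is kept with probability at most $\rho$. If it is replaced, the dimension drops by one and the total degree at most doubles, so its weight is multiplied by at most $2\rho$. Each step thus multiplies the expected total weight by at most $3\rho$. The final list is nonempty with probability at most $\rho^{1-2k}(3\rho)^N$.

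After a shift, each signal is supported in a $k$-element subset of $\{0,\dots,M-1\}$ containing $0$. Since $M-1\le dm/2$, there are $\binom{M-1}{k-1}\le(edk/\rho)^{k-1}$ such sets. Summing over pairs of sets and at most $d$ values of $r$ bounds the failure probability by
\[
d\,(edk)^{2k-2}\,3^{4k-3}\,(3\rho)^{N-4k+3}.
\]
The theorem follows from $9e<25$ and $3\rho\le6k^2/m$.
\end{proof}

\subsection{Arbitrary Frequencies and a Length with Small Divisors}
The count in Theorem~\ref{thm:main} grows like $kd$. The last result shows that divisors of the length do force such growth.

\begin{thm}[The effect of divisors]\label{thm:div}
Let $L=2M$, and let $1\le D<k$ be an integer with $2D\mid M$ and $M\ge kD$. Every $k$-determining set has at least $D(k-D)/4$ elements. In particular, if $k\ge3$ and $M\ge k^2$ is a power of two, at least $k^2/18$ frequencies are needed.
\end{thm}

\begin{proof}
For integers $0\le r<D/2$, the sets
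\[
C_r=\{2\omega\in\Z_L:\ \omega\equiv\pm r\ (\mathrm{mod}\ D)\}
\]
are disjoint, and there are at least $D/2$ of them. If $|\Omega|<D(k-D)/4$, then some $C_r$ contains $n<(k-D)/2$ elements of $\Omega$. Call them $\omega_1,\dots,\omega_n$. Write $\theta=\pi\omega/M$ and $c=M/D$, an even integer with $c\ge k$.

Define $\mathbf u$ to be zero except for the values
\[
\mathbf u(lc)=\cos\Big(\frac{2\pi r}{D}\Big(l-\frac{D-1}{2}\Big)\Big),\qquad 0\le l<D.
\]
This signal is nonzero and symmetric, so $\hat{\mathbf u}=e^{-i\theta(M-c)/2}U(\theta)$ with $U$ real. By the orthogonality of the characters of $\Z_D$, it follows that $\hat{\mathbf u}$ vanishes at all even frequencies outside $C_r$. Define $\mathbf v$ by
\[
\hat{\mathbf v}=e^{-i\theta(M-c/2)}V(\theta),\quad V(\theta)=\prod_{l=1}^n\Big(\cos\theta-\cos\frac{\pi\omega_l}{M}\Big).
\]
It is real and $(2n+1)$-sparse, and it lies in $\R^M$ because $n<c/2$.

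The signals $\mathbf u\pm\mathbf v$ have at most $D+2n+1\le k$ nonzero entries, and
\[
|\hat{\mathbf u}+\hat{\mathbf v}|^2-|\hat{\mathbf u}-\hat{\mathbf v}|^2=4\cos(M\theta/2)\,U(\theta)V(\theta).
\]
This is a nonzero trigonometric polynomial, so the two autocorrelations differ. Yet it vanishes on $\Omega$: the cosine vanishes at odd frequencies, $U$ at even frequencies outside $C_r$, and $V$ on $\Omega\cap C_r$. So $\Omega$ is not $k$-determining.

For the last statement, take a power of two $D\in(k/3,2k/3]$. Then $D(k-D)\ge2k^2/9$.
\end{proof}

\section{Conclusion}
For $k\geq 3$, long signals and transform lengths without small prime factors, exactly $2k$ DFT magnitudes are needed to determine the autocorrelation of every $k$-sparse real signal. For $k\neq6$, the same number is necessary and sufficient to identify every collision free signal. This is also the optimal count for unrestricted real measurement vectors. For large powers of two, in contrast, the quadratic order in \cite{OE} cannot be improved over the class of all sparse signals.

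Two questions remain open. We have no explicit bound on the primes for which $2k$ magnitudes suffice. Moreover, the examples in Theorem~\ref{thm:div} have collisions in general, so collision free signals might admit a smaller count at those lengths.

\end{document}
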